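# Block-based Spectrum Access on Channels with Distinct Availabilities: Bounded Collisions and Exact Asymptotic Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the block-based channel access policy (BCA) of Chen, Iellamo and Coupechoux, each of $M$ secondary users holds a rank, senses the channel whose index has that rank, and redraws the rank after a collision. The redrawing is meant to give the users different ranks, and the known bound on the expected number of collisions in $n$ slots is $O(\log n)$. We ask which ranks the users actually end up with. For independent Bernoulli channels with distinct availabilities in $(0,1)$, we prove that almost surely all users end with the same rank, namely $M$, and that the expected number of collisions over the infinite horizon is finite. We deduce the exact coefficient of $\log n$ in the regret and of $\sqrt{\log n}$ in the switching cost. When users and channels are equally many, the results on ranks and collisions also hold for the policy $\rho^{RAND}$, which refutes a lemma in its standard analysis. The results are asymptotic, and we give no bound on the time of the last collision.**

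## I. Introduction

In opportunistic spectrum access, secondary users (SUs) transmit on licensed channels that the primary users leave idle. If the SUs know nothing about the channels and cannot exchange messages, they must both find the best channels and divide them among themselves. They lose throughput on poor channels, in collisions, and when switching frequency.

For one SU this is the multi-armed bandit problem [2]. Index policies solve it with logarithmic regret [3], and growing blocks make the switching cost negligible [4]. For $M$ SUs, logarithmic regret bounds were given by Liu and Zhao [5] and by Anandkumar *et al.* [6], [7]. In the policy $\rho^{RAND}$ of [6], [7], an SU senses the channel with the $I$th largest index and redraws its rank $I$ after each collision. Chen, Iellamo and Coupechoux [1] combined this rule with the blocks of [4] to obtain BCA. Both analyses picture the SUs as learning the order of the channels and settling on different ranks. The resulting collision bound is $O(\log n)$, with a factor $\binom{2M-1}{M}$ in [7].

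Later work reduced collisions by changing the policy; see [8] for a survey. Gai and Krishnamachari [9] preassign distinct ranks and add a lower confidence bound so that an SU tracks the $I$th best channel. Besson and Kaufmann [10] prove a logarithmic collision bound for their policy MCTopM, and note that no policy was then known to have $o(\log n)$ collisions. Signalling through deliberate collisions [11] leads to the centralized regret constant at a bounded expected communication cost [12]. With shared randomness, collisions can be avoided with high probability, at regret of order $\sqrt n$ up to logarithms [13].

We leave BCA unchanged and ask what its ranks converge to. For availabilities $1>\mu_1>\dots>\mu_N>0$, we show that all ranks converge to $M$, that the expected total number of collisions is finite, and that the regret satisfies
$$\frac{R(n)}{\log n}\to\sum_{h\le M}\sum_{i>M}\frac{2}{\mu_h-\mu_i}.$$
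To our knowledge, this is the first sublogarithmic collision bound for an index policy with logarithmic regret that uses no identifiers, shared randomness or deliberate signalling.

The mechanism is as follows. An SU of rank $I$ does not sense the $I-1$ channels that it ranks highest, so their indices keep growing. If these are the channels of the other SUs, the top of the ranking becomes a permanent list of channels to avoid. Each collision is a chance to add a channel to the list.

The proof faces three difficulties. First, the list may contain poor channels, which must be removed at a bounded cost in collisions. This is where the blocks are used. Second, all SUs explore the same poor channels forever, and they must almost never do so together, even when their blocks are aligned. Third, a collision may scramble the ranks, and the recovery must cost $O(1)$ collisions rather than $O(\log n)$.

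Section II gives the model. Section III describes BCA and bounds the collisions. Section IV derives the final ranks, the regret and the switching cost. Section V concludes.

## II. System Model and Problem Formulation

We use the model of [1], with $N$ channels and $M$ SUs, where $2\le M\le N$. Channel $i$ is free in slot $t$ if $Z_i(t)=1$. The $Z_i(t)$ are independent Bernoulli variables of mean $\mu_i$, common to all SUs. As in [7], we assume throughout that
$$1>\mu_1>\dots>\mu_N>0, \tag{1}$$
and we put $\delta=\min_i(\mu_i-\mu_{i+1})$. Channels $1,\dots,M$ are *good* and the others are *bad*.

In each slot, each SU senses one channel, observes its state, and transmits if it is free. SUs that transmit on the same channel *collide*, earn nothing, and notice the collision.

A slot is *crowded* if two SUs sense the same channel, whether it is free or not. Let $Y(n)$ be the number of crowded slots up to $n$. Every collision occurs in such a slot.

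Let $SW(n)$ be $c$ times the number of channel switches up to $n$, where $c\ge0$ is fixed. Let $V_i(n)$ count the slots up to $n$ in which exactly one SU senses channel $i$. The regret is
$$R(n)=n\sum_{h\le M}\mu_h-\sum_{i\le N}\mu_i\,\mathbb E[V_i(n)]+\mathbb E[SW(n)].$$

Logarithms are natural unless a base is shown, and $\|\cdot\|_2$ is the $L^2$ norm. Constants may depend on $M$, $N$, $\mu$ and the block schedules.

## III. Collisions under the Block-based Channel Access Policy

### A. Description of the Policy

For integers $0\le x\le y$ with $y\ge1$, define the *curve*
$$\gamma_{x,y}(t)=\frac xy+\sqrt{\frac{2\log t}{y}}.$$
We call $y$ its *count* and the square root its *bonus*.

Suppose that before slot $t$, SU $j$ has sensed channel $i$ in $y=T_{i,j}(t)$ slots and found it free $x$ times. Its *index* for that channel is $g_{i,j}(t)=\gamma_{x,y}(t)$. Each SU ranks the channels by decreasing index, breaking ties in a fixed order. The words *above* and *below* refer to this ranking.

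**Algorithm 1** BCA [1] at SU $j$

1. Sense every channel once in slots $1,\dots,N$, and set the rank $I_j=1$.
2. In every *decision slot*, choose the channel in position $I_j$ of the ranking. The decision slots are slot $N+1$, the later first slots of blocks, and the slots following a collision of $j$.
3. In all other slots, keep the current channel.
4. After each collision in a slot $t>N$, redraw $I_j$ independently and uniformly from $\{1,\dots,M\}$.

In [1], the blocks of frame $f$ have length $f$, and frame $f$ ends at slot $2^{(1+o(1))f^2}$. We assume only that each SU has a deterministic schedule in which
$$\text{the block containing slot } t \text{ has length } (1+o(1))\sqrt{\log_2t}. \tag{2}$$
This covers the synchronous and asynchronous versions of BCA. For large $t$, the length lies between $\sqrt{\log t}+1$ and $b(t):=2\sqrt{\log t}$. The policy $\rho^{RAND}$ is Algorithm 1 with blocks of length one.

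### B. A Preliminary Bound

Let $\mathcal F_t$ be the history before slot $t$, including the redraws after slot $t-1$. It determines the channels sensed in slot $t$. The successive observations of channel $i$ by SU $j$ are i.i.d., also conditionally from any stopping time on. If there are only finitely many, we extend the sequence by independent ones.

We use two elementary estimates throughout. In the $m$ slots after $t$, a curve rises by at most $m/t$. One new observation moves an index with count $y$ and bonus $\beta$ by at most $(1+\beta)/y$.

A slot $t>N$ is *regular* if every sample mean is within its bonus of the true mean. As in [3], Hoeffding's inequality shows that $t$ is irregular with probability at most $2MNt^{-3}$. Hence the total number $J$ of irregular slots satisfies $\mathbb E[J^2]<\infty$.

Put $L(t)=128\delta^{-2}\log t$. A channel is *heavy* for an SU if its count exceeds $L(t)$, and *light* otherwise. In a regular slot:

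- **(P1)** Channel $i$ has index at least $\mu_i$. If it is heavy, its index is less than $\mu_i+\delta/4$.
- **(P2)** A bad channel among the top $M$ has bonus at least $\delta/2$, and hence count at most $L(t)/16$.

For (P2), note that the top $M$ indices are at least $\mu_M$, and that an index exceeds its true mean by at most twice the bonus.

As in the absorption argument of [7], we single out favorable outcomes of the redraws. A *rule* assigns a target rank to each SU that shares its channel in a crowded slot $t>N$. The targets may depend on $\mathcal F_t$ and on the channel states in slot $t$. The slot *obeys* the rule if all shared channels are free and all these SUs draw their targets. Given $\mathcal F_t$, a crowded slot obeys with probability at least
$$q=(\mu_N/M)^M.$$

A rule *sends* $j$ to channel $i$ if the target is the position of $i$ in the ranking of $j$ at slot $t+1$. If a prescription is impossible, the target is $1$. Rules are only a device of the analysis and do not alter the policy.

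**Lemma 1.** *There is a constant $t_0$ with the following property. Let $t_0\le t'<t$ be consecutive decision slots of an SU, both regular, and suppose that the SU did not collide in slot $t-1$. If both chosen channels are heavy when chosen, they are the same.*

*Proof:* The rank is unchanged. Between $t'$ and $t$, every index of the SU moves by $O(b(t)/L(t'))=o(1)$, and therefore so does its $I$th largest index. By (P1), the indices of different heavy channels lie in intervals at distance at least $3\delta/4$. ■

A slot $t\ge2t_0$ is *calm* if all slots in $[t-b(t),t]$ are regular and only heavy channels are sensed in them. In a calm slot, all SUs are on good channels by (P2). By Lemma 1, an SU that did not collide in the preceding slot has not moved.

A slot is *settled* if it is calm and not crowded. Let $U(n)$ be the number of unsettled slots up to $n$.

**Lemma 2.** *It holds that $\|U(n)\|_2=O(\log^{3/2}n)$.*

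*Proof:* Let $B$ count the slots up to $n$ that are not calm. Up to slot $n$, an SU senses a given channel at most $L(n)+1$ times while it is light. Thus
$$B\le 2t_0+(b(n)+1)\big(MN(L(n)+1)+J\big),$$
and $\|B\|_2=O(\log^{3/2}n)$.

Consider the following rule. If one of the colliding SUs has a light channel among its top $M$, send it there. Otherwise send the colliding SUs to distinct good channels not occupied by the other SUs. The second prescription is possible when the next slot is regular, because by (P2) their top $M$ channels are then exactly the good ones.

If a crowded slot obeys this rule, no further slot is crowded as long as the slots remain calm. So the number $D$ of obeying crowded slots up to $n$ is at most $B+1$.

Let $p_t$ be the probability, given $\mathcal F_t$, that $t$ is crowded and obeys. The martingale $D-\sum_{t\le n}p_t$ has second moment at most $\mathbb E[D]$, and $\sum_{t\le n}p_t\ge q(Y(n)-N)$. Hence
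$$q\|Y(n)\|_2\le qN+\|D\|_2+\sqrt{\mathbb E[D]}.$$
The lemma follows from $U(n)\le B+Y(n)$. ■

### C. Typical Slots

Put $w(t)=\lceil t^{0.95}\rceil$ and $\eta(t)=t^{-0.9}$. Let $\Gamma(t)$ be the set of curves with count at most $2L(t)$. It has $O(\log^2t)$ elements. Slot $t$ is *degenerate* if two different curves of $\Gamma(t)$ are within $3\eta(t)$ of each other at $t$. This is a deterministic property.

SU $j$ *resides* on channel $h$ at slot $t$ if it sensed $h$ in all but at most $\log^2t$ of the preceding $w(t)$ slots. If $t$ is also large and regular, then
$$\mu_h\le g_{h,j}(t)\le\mu_h+t^{-0.47}. \tag{3}$$
An SU residing on $h$ is *critical* on $h$ if $g_{h,j}(t)$ is within $\eta(t)$ of a curve of $\Gamma(t)$.

Slot $t$ is *typical* if the following hold.

- **(T1)** It is regular.
- **(T2)** $U(2t)\le t^{0.01}$.
- **(T3)** For all $i,j$, every run of at least $(\log t)^{1/4}$ consecutive terms among the first $2L(t)$ observations of $i$ by $j$ has mean within $\delta/16$ of $\mu_i$.
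- **(T4)** No two SUs are critical on different channels. If $t$ is degenerate, no SU is critical.

Fix a constant $n_0$ large enough for all the estimates below. Let $n^*$ be the least integer $n\ge n_0$ such that all slots from $n$ on are typical. It is not a stopping time, and we never condition on it.

**Lemma 3.** *Almost surely $n^*<\infty$, and $\mathbb E[U(4n^*)]<\infty$.*

*Proof:* We bound the probability of a failure in $[n,2n]$. It is $O(n^{-2})$ for (T1). It is at most $n^{-0.02+o(1)}$ for (T2), by Lemma 2. For (T3), Hoeffding's inequality gives
$$O(\log^2n)\exp\big(-\delta^2(\log n)^{1/4}/128\big).$$

For (T4), fix $t\in[n,2n]$, an SU $j$ and a channel $h$, and write $w=w(t)$. Let $\gamma_{x,y}$ be the curve of $h$ for $j$ at slot $t-w$. Set
$$S_h=\sum_{u=t-w}^{t-1}Z_h(u),\qquad \hat g=\gamma_{x+S_h,\,y+w}(t).$$
If $j$ resides on $h$, then $|g_{h,j}(t)-\hat g|=O(w^{-1}\log^2t)\le\eta(t)$. So if $j$ is critical on $h$, then $\hat g$ is within $2\eta(t)$ of a curve of $\Gamma(t)$. Call this last event $E_{j,h}$.

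The value $\hat g$ is affine in $S_h$ with slope at least $1/t$. Thus $E_{j,h}$ confines $S_h$ to an $\mathcal F_{t-w}$-measurable set of at most $n^{0.1+o(1)}$ integers. Each has binomial probability $O(w^{-1/2})$, so
$$\mathbb P(E_{j,h}\mid\mathcal F_{t-w})\le n^{-0.375+o(1)}.$$
For $h\ne h'$, the events $E_{j,h}$ and $E_{j',h'}$ are independent given $\mathcal F_{t-w}$.

It remains to count the relevant slots. On $[n,2n]$, every curve of $\Gamma(2n)$ has slope at least $n^{-1-o(1)}$. By (3), criticality in a regular slot requires one of these curves to be within $2n^{-0.47}$ of some $\mu_h$. This happens on a deterministic set of at most $n^{0.53+o(1)}$ slots.

The difference of two of these curves with different counts is monotone, with slope at least $n^{-1-o(1)}$ in absolute value. Two different curves with equal counts stay at least $1/(2L(2n))$ apart. So at most $n^{0.1+o(1)}$ slots are degenerate.

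Therefore (T4) fails in a regular slot of $[n,2n]$ with probability at most
$$n^{0.53-0.75+o(1)}+n^{0.1-0.375+o(1)}.$$

Summing over dyadic intervals gives $\mathbb P(n^*>n)=O(e^{-\kappa(\log n)^{1/4}})$ for some $\kappa>0$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\mathbb E[U(4n^*)]\le\sum_{k\ge0}\|U(2^{k+3})\|_2\,\mathbb P(n^*>2^k)^{1/2}<\infty. \qquad ■$$

A *stretch* occurs when an SU chooses a bad channel in a decision slot $t$ and senses it for $m$ consecutive slots, where $\sqrt{\log t}\le m\le b(t)$.

**Lemma 4.** *Let $t\ge n^*$.*

*(a) Two different channels of an SU cannot share a curve of $\Gamma(t)$ whose value at $t$ is at most $2$.*

*(b) Suppose that a stretch of length $m$ starts at $t$, with count $y$ and bonus $\beta$. Then $y+m\le L(t)$. Evaluated at $t$, the new curve is lower than the old one by at least*
$$d=\frac{m\beta}{4(y+m)}\ge\frac{\delta^3}{1024\sqrt{\log t}}.$$

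*Proof:* (a) The count would be at least $(\log t)/2$. By (T3), the common sample mean would be within $\delta/16$ of two different true means.

(b) The bounds on $y+m$ and on $d$ follow from (P2). Let $x/y$ be the old sample mean and $\bar x$ the mean over the stretch. The curve changes by
$$\frac{m}{y+m}\Big(\bar x-\frac xy\Big)+\beta\Big(\sqrt{\frac{y}{y+m}}-1\Big)\le\frac m{y+m}\Big(\bar x-\frac xy-\frac\beta2\Big).$$
It suffices to show that $\bar x-x/y\le\beta/4$. This is clear if $\beta\ge4$. Otherwise $y>(\log t)/8$, and (T3) and (P2) give $\bar x-x/y\le\delta/8\le\beta/4$. ■

### D. Reaching a Collision-free State

A slot $\sigma$ is *fresh* if the preceding $w(\sigma)$ slots are settled, and *late* if $\sigma\ge2n^*$. During those $w(\sigma)$ slots, each SU $j$ stayed on one good channel $h_j$, its *home*. The homes are distinct.

The other $M-1$ good channels are *foreign* to $j$. Let $A_j$ consist of $h_j$ and all bad channels. An *excursion* is a maximal interval that an SU spends away from home. An SU at home is *clean* if no bad channel was above its home at its latest decision slot.

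**Rule A.** An SU that collides at home keeps its rank. An SU $j$ that collides elsewhere is sent to the highest channel of $A_j$.

This is always possible, since only foreign channels can be above that channel.

**Lemma 5.** *Let $\sigma$ be late and fresh, and put $K=M^3N$. Follow the network from $\sigma$ up to and including the first crowded slot that does not obey Rule A, or forever if there is none. In this period:*

1. *At most one SU is away from home at a time. Every excursion is finite and consists of stretches and of single slots on foreign channels.*
2. *If a clean SU leaves home for a bad channel, that channel is above its home, and the SU returns clean after one block.*
3. *At most $K$ crowded slots obey Rule A.*

*Proof:* We use induction on time. Suppose that the claims hold before a slot $s\ge\sigma$, and that all SUs are at home in slot $s-1$. By Lemma 4(b), each SU has been away for at most $NL(s)+K\le\log^2s$ slots since $\sigma$. Hence each SU resides on its home at $s$.

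Put $\eta=\eta(s)$ and $\mathcal W=[s-\log^2s,\,s+\log^2s]$. All slots of $\mathcal W$ are typical. On $\mathcal W$, every curve and every home index stays within $\eta/10$ of its value at $s$. By contrast, the drop $d$ of a stretch exceeds $10\eta$. A channel whose curve is outside $\Gamma(s)$ is heavy for the rest of $\mathcal W$.

*Step 1: leaving home.* Let $s$ be the start of a block of SU $j$, and let $t'$ be its previous decision slot. If the set of channels above its home is the same at $s$ as at $t'$, then $j$ stays, and remains clean if it was.

Otherwise some channel $a$ has changed sides. At $s$, its index is within $\eta/5$ of the home index. By (P1) it is light, so $j$ is critical. By (T4), $s$ is not degenerate and no other SU is critical.

Any further channel of $j$ within $\eta$ of its home index would be light and within $3\eta$ of $a$. It would then share the curve of $a$, contrary to Lemma 4(a). Thus $a$ and the home have exchanged adjacent positions, and $j$ moves to $a$.

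The other SUs have no channel within $\eta$ of their home indices at $s$. Their homes therefore keep their positions, and under Rule A they keep their ranks. They stay at home for the rest of $\mathcal W$, with the same channels above their homes.

Consequently $j$ is never disturbed on a bad channel. On a foreign channel it creates a crowded slot. If that slot obeys, $j$ observes a free channel and is sent into $A_j$. So $j$ enters foreign channels only at block starts, and its visits to bad channels consist of stretches.

By Lemma 4(b), these stretches take at most $NL(2s)$ slots in all. Together with the bound of Step 3, this shows that the excursion ends inside $\mathcal W$.

*Step 2: ordinary exploration.* Suppose that $j$ is clean and $a$ is bad. Then $a$ has risen above the home. After one block it is below the home again, by Lemma 4(b), and no other channel has changed sides. So $j$ returns clean. This proves claim 2.

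*Step 3: an excursion with a crowded slot ends clean and contains at most $MN$ obeying crowded slots.* Let $u$ be an obeying crowded slot of the excursion. Let $a^*$ be the highest channel of $A_j$ at $u+1$, and let $H$ be the set of channels above it. All of them are foreign, and the new rank is $|H|+1$. If $a^*$ is the home, the excursion ends and $j$ is clean.

Suppose instead that $a^*$ is bad. We claim that $H$ fills the top $|H|$ positions at every block start, up to and including the next crowded slot or the return home. We also claim that $H$ is still above $A_j$ just after that crowded slot.

Indeed, the channels of $H$ are not sensed while the first claim holds. A channel that has had a stretch since $u$ has dropped by more than $10\eta$ from a position below $H$, so it remains below $H$.

Suppose that some other channel $i\notin H$, not sensed after $u$, overtakes some $k\in H$. At $u+1$, the channel $a^*$ was between them, so all three were within $\eta/2$ of each other. Since $s$ is not degenerate, each of $i$ and $k$ either shared the curve of $a^*$ or was heavy. They cannot both be heavy, by (P1). They cannot both share that curve, since they would never cross. So one is heavy, and the other shares the curve of $a^*$ at a value below $2$. This contradicts Lemma 4(a) and proves both claims.

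At block starts, $j$ therefore chooses the highest channel outside $H$. If this is the home, $j$ returns clean. If it is a foreign channel $k$, we have a crowded slot $u'$ in which $k$ is above all of $A_j$. If $u'$ obeys, at least one of the following holds at $u'+1$.

- The channel $k$ is still above $A_j$, so $H$ grows. Since $H$ never shrinks, this happens at most $M-1$ times.
- The highest channel of $A_j$ is the home, and the excursion ends.
- The highest channel of $A_j$ is a bad channel $i$ that is now above $k$. Then $i$ receives a stretch.

We show that the third case occurs at most once for each pair $(i,k)$ among the first $r=MN+1$ obeying crowded slots of the excursion.

Evaluate all curves at $t=u'+1$. Let $y,m,\beta,d$ describe the stretch on $i$ as in Lemma 4(b), and put
$$\tilde\beta=\sqrt{2\log t/(y+m)}\in[\delta/8,\beta].$$
Let $z$ be the count of $k$ at $u'$. From $u'$ on, $k$ receives at most $r$ observations. All are free, so its sample mean does not decrease.

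If $\sqrt{2\log t/(z+r)}>\tilde\beta+2$, the index of $k$ stays more than $1$ above the new index of $i$. Otherwise
$$y+m\le(1+16/\delta)^2(z+r)=O(z),$$
and the index of $k$ falls by at most
$$r\sqrt{2\log t}\;z^{-3/2}=O\Big(\frac{\tilde\beta}{y+m}\Big)=O(d/m)\le d/2.$$
The last inequality holds because $m\ge\sqrt{\log t}$ is large. Since $i$ was below $k$ at $u'$ and drops by at least $d>10\eta$, it ends more than $\eta$ below $k$.

In both cases later stretches only lower $i$ further, so the pair cannot recur. The number of obeying crowded slots in the excursion is therefore at most
$$1+(M-1)+1+(M-1)(N-M)\le MN.$$

*Step 4: counting excursions.* For a foreign channel of $j$ with curve $\gamma_{x,y}$, consider
$$y\big(\gamma_{x,y}(t)-\mu_{h_j}\big)=x-\mu_{h_j}y+\sqrt{2y\log t}. \tag{4}$$
This quantity increases with $t$. It increases by at least $1-\mu_1$ with each free observation, and under Rule A all observations of foreign channels are free.

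For the channel $a$ of Step 1, (3) shows that (4) has absolute value at most
$$L(s)(\eta+s^{-0.47})<(1-\mu_1)/2.$$
So if $a$ is foreign, (4) exceeds $(1-\mu_1)/2$ from slot $s+1$ on, and no later excursion of $j$ can start on $a$. At most $M-1$ excursions of $j$ start on foreign channels.

After its first excursion with a crowded slot, $j$ is clean, and by Steps 1–3 it remains so. Its later excursions that start on bad channels contain no crowded slot. Hence at most $M$ excursions of each SU contain a crowded slot. Claim 3 follows from Step 3. ■

### E. The Total Number of Collisions

An *episode* starts at each slot that is fresh and unsettled, and lasts until the next one starts. It takes its homes from its first slot, and is *late* if that slot is late. An *outbreak* is an episode that contains a crowded slot.

An unsettled slot $t$ that is not fresh comes at most $w(t)$ slots after another unsettled slot. Together with (T2), this gives two facts.

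- Every unsettled slot after $4n^*$ belongs to a late episode.
- If a late episode starts at $\sigma$, its unsettled slots all precede $\sigma+\sigma^{0.97}-1$.

**Lemma 6.** *The expected number of outbreaks is finite.*

*Proof:* The first crowded slot $\rho$ of an outbreak is a stopping time. Call the outbreak *successful* if the first $K+1$ crowded slots from $\rho$ on, as far as they exist, obey Rule A for its homes. Given $\mathcal F_\rho$, this has probability at least $q^{K+1}$.

By Lemma 5, there are at most $K$ crowded slots from the start of a late successful outbreak onward. So there are at most $K$ such outbreaks. At most $U(2n^*)$ outbreaks are not late. Hence
$$q^{K+1}\,\mathbb E[\text{number of outbreaks}]\le K+\mathbb E[U(2n^*)]<\infty. \qquad ■$$

It remains to control the collisions inside the outbreaks.

**Theorem 1.** *Under (1) and (2), BCA satisfies $\mathbb E[Y(\infty)]<\infty$.*

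*Proof:* Consider an outbreak that starts at $\sigma$ and has first crowded slot $\rho$. Put $\zeta=\sigma^{-0.02}$ and $\mathcal I=[\rho,\sigma+\sigma^{0.97}]$. If the outbreak is late, then on $[\sigma-b(\sigma),\,\sigma+\sigma^{0.97}]$ every curve moves by at most $\zeta/10$, and the home index of $j$ stays in $[\mu_{h_j},\mu_{h_j}+\zeta/10]$.

A channel $i\ne h_j$ is *marked* for $j$ from the first slot of $\mathcal I$ in which its index is at most $\mu_{h_j}+\zeta$. A *probe* is a slot of $\mathcal I$ in which some SU $j$ senses a channel that is marked for it and has index at least $\mu_{h_j}-\zeta$.

*Step 1: there are few probes.* Fix $j$ and $i$, and write $\ell=\mu_{h_j}$. Suppose that $i$ becomes marked at the stopping time $\tau$, with curve $\gamma_{x,y}$ and bonus $\beta$. Let $s_m$ be the sum of its next $m$ observations by $j$.

Assume that the outbreak is late. By (P1), $\mu_i\le\ell+\zeta$, and hence $\mu_i\le\ell-\delta$. Also $\beta\le\ell+\zeta-x/y$, which implies $y\ge\log\tau$.

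Suppose that $j$ probes $i$ at count $y+m$. Then $i$ is light by (P1), so $y+m\le2L(\tau)$, and (T3) gives $x/y\ge\mu_i-\delta/16$. By concavity of the square root,
$$-2\zeta(y+m)\le(y+m)\big(\gamma_{x+s_m,\,y+m}(\tau)-\ell\big)\le\zeta y+s_m-\ell m+\frac{\beta m}2.$$
Substituting the bound on $\beta$ gives
$$s_m-m\mu_i\ge\frac m2\Big(\ell-\mu_i-\frac\delta{16}\Big)-3\zeta(y+m)\ge\frac{m\delta}4-1.$$

Given $\mathcal F_\tau$, the expected number of $m\ge0$ with $s_m-m\mu_i\ge m\delta/4-1$ is at most a constant, by Hoeffding's inequality. This bound does not refer to lateness. Summing over $i$, $j$ and the outbreaks, Lemma 6 shows that the total number of probes in late outbreaks has finite expectation.

*Step 2: few channels are unmarked.* In a late outbreak, each SU has at most $M-1$ unmarked channels besides its home at slot $\rho$.

Indeed, at most $M-1$ channels were above its home at its last decision slot before $\sigma$. By Lemma 5, from then until $\rho$ it senses only its home or makes complete stretches. Stretches lower curves, so the remaining channels have index at most $\mu_{h_j}+\zeta$ at $\rho$.

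*Step 3: there are few crowded slots per probe.* We use a second rule.

**Rule B.** A colliding SU is sent home if its home is among its top $M$. Otherwise it is sent to a marked channel among its top $M$.

In a late outbreak, Step 2 shows that this is possible. In the second case the chosen channel is above the home, so the next slot is a probe.

A probe also occurs whenever an SU leaves home during $\mathcal I$ without having collided. Its rank is then unchanged, and its indices have moved by at most $\zeta/10$ since its last decision. So its new channel has index within $\zeta$ of $\mu_{h_j}$.

Now let $u_0<\dots<u_M$ be consecutive crowded slots of a late outbreak, and suppose that $u_0,\dots,u_{M-1}$ obey Rule B. Then $(u_0,u_M]$ contains a probe. Otherwise nobody leaves home in this interval, and each of the first $M$ crowded slots brings at least one SU home. All SUs would be at home in slot $u_M$, which could not then be crowded.

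Call a crowded slot of an episode *favorable* if it and the next $M-1$ crowded slots, as far as they exist, obey Rule B of that episode. This has conditional probability at least $q^M$.

In a late outbreak, a favorable slot is among the last $M$ crowded slots of the outbreak, or among the last $M$ crowded slots before a probe. So a late outbreak with $Q$ probes has at most $M(Q+1)$ favorable slots. At most $U(4n^*)$ crowded slots lie outside late outbreaks. Therefore
$$q^M\,\mathbb E[Y(\infty)]\le2\,\mathbb E[U(4n^*)]+M\,\mathbb E\Big[\sum_{\text{late outbreaks}}(Q+1)\Big].$$
The right side is finite by Lemma 3, Lemma 6 and Step 1. ■

## IV. Regret Analysis

### A. The Final Ranks

**Theorem 2.** *Under (1) and (2), the following holds almost surely for BCA. There is a bijection $j\mapsto h_j$ from the SUs to the good channels such that, from some slot on, every SU $j$ has rank $M$, ranks the other $M-1$ good channels highest, and never senses them. For every bad channel $i$,*
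$$\frac{T_{i,j}(n)}{\log n}\to\frac2{(\mu_{h_j}-\mu_i)^2}. \tag{5}$$

*Proof:* By Theorem 1 and (T2), there is a late fresh slot after the last crowded slot. Let $h_j$ be its homes. From then on the ranks are constant, and Lemma 5 applies forever.

A visit to a foreign channel would be crowded, so none occurs. The foreign indices therefore tend to infinity, while the home index tends to $\mu_{h_j}$. Since $j$ chooses its home in infinitely many decision slots, its rank is at least $M$, and so equals $M$. For the same reason, $j$ is eventually clean whenever it is at home.

By claim 2 of Lemma 5, every later excursion is a single block. So $j$ chooses its home at one of any two consecutive block starts. At these slots, $g_{i,j}\le\mu_{h_j}+o(1)$ for every bad channel $i$. This forces $T_{i,j}\to\infty$, so the sample mean tends to $\mu_i$, and
$$T_{i,j}(n)\ge\frac{(2-o(1))\log n}{(\mu_{h_j}-\mu_i)^2}.$$
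In particular, the bad indices stay bounded, and the foreign channels eventually rank highest.

Conversely, $i$ is chosen only when it is above the home, so that its index is at least $\mu_{h_j}$. This gives the matching upper bound, up to one block of length $o(\log n)$. ■

### B. Total Regret and Channel Switching Cost

**Theorem 3.** *Under (1) and (2), for every fixed $c\ge0$, BCA satisfies*
$$\lim_{n\to\infty}\frac{\mathbb E[SW(n)]}{\sqrt{\log n}}=8c\sqrt{\log2}\,\sum_{h\le M}\sum_{i>M}\frac1{(\mu_h-\mu_i)^2},$$
$$\lim_{n\to\infty}\frac{R(n)}{\log n}=\sum_{h\le M}\sum_{i>M}\frac2{\mu_h-\mu_i}.$$

*Proof:* We begin with the switches. Eventually each excursion is one block on a bad channel and costs two switches.

Fix $j$ and a bad channel $i$, and put $\Delta=\mu_{h_j}-\mu_i$. By (2) and (5), a block on $i$ that starts at count $y$ has length $(1+o(1))\Delta\sqrt{y/(2\log2)}$. It increases the square root of the count by $\Delta/(2\sqrt{2\log2})+o(1)$.

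Since $\sqrt{T_{i,j}(n)}\sim\sqrt{2\log n}/\Delta$, the number of these blocks up to $n$ is asymptotic to $4\sqrt{\log2\cdot\log n}/\Delta^2$. Summing over $i$ and $j$ gives the first limit almost surely.

To pass to expectations we need a dominating bound. By Lemma 1, all but $O(1+J+Y(\infty))$ switches start or end a visit to a channel that was light when chosen. All but $O(1+Y(\infty))$ choices of a light channel begin a full block of length at least
$$\sqrt{\log t}\ge\delta\sqrt{y/128},$$
where $y$ is the current count. Each such block increases $\sqrt y$ by at least a positive constant, so there are $O(\sqrt{L(n)})$ of them up to $n$.

The number of switches is thus $O(\sqrt{\log n}+J+Y(\infty))$. Dominated convergence proves the first limit.

For the regret, define the loss in a slot as $\sum_{h\le M}\mu_h$ minus the sum of the means of the channels sensed by exactly one SU. By Theorem 2, the total loss up to $n$ is almost surely
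$$\sum_j\sum_{i>M}(\mu_{h_j}-\mu_i)\,T_{i,j}(n)+O(1).$$
By (5), its ratio to $\log n$ tends to the stated constant.

The loss in a slot lies in $[0,M]$, and it vanishes unless the slot is crowded or a bad channel is sensed. By (P2), each SU spends at most $L(n)+O\big(b(n)(1+J)\big)$ slots on each bad channel. The ratio is therefore $O(1+J+Y(\infty))$, and dominated convergence applies again. The switching cost adds only $O(\sqrt{\log n})$. ■

### C. Comparison with $\rho^{RAND}$

**Corollary 1.** *Assume (1) and $M=N$. Then the conclusions of Theorems 1 and 2 hold for $\rho^{RAND}$. In particular, its regret for $c=0$ is bounded.*

*Proof:* The proofs of Theorems 1 and 2 use the lower bound on the block length only for stretches. These occur on bad channels, and there are none when $M=N$. The loss then vanishes outside crowded slots. ■

Lemma 3 of [7] asserts that under $\rho^{RAND}$, the expected number of slots in which some SU orders its top $M$ channels wrongly is $O(\log n)$. By Corollary 1, this is false when $M=N\ge2$. The SU on the best channel eventually ranks it last in every slot, so the expectation is $n-o(n)$.

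The collision bound in [7] is derived from that lemma, and [1] refers to the conference version [6] for its own collision bound. Theorem 1 uses neither, so under (1) it also gives an independent proof of the logarithmic bound claimed in [1].

### D. Discussion

The factor $\binom{2M-1}{M}$ is absent from the true coefficient of $\log n$, which is a sum of $M(N-M)$ terms. The limits in Theorem 3 also do not depend on how the blocks are aligned. The advantage of asynchronous blocks observed in [1] therefore affects neither coefficient. The regret coefficient is exact for BCA but is not optimal over all policies, since signalling attains a smaller one when $M<N$ [12].

Our bound on $\mathbb E[Y(\infty)]$ is very large, and the final state may take very long to appear. Suppose that an SU has sensed a foreign channel $T$ times, and that this channel is worse than its home. By (P1), the channel cannot rise above the home in a regular slot before $\exp(\delta^2T/128)$. Our results are thus consistent with the simulations of [1], in which collisions remain important after $10^5$ slots.

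## V. Conclusion

For distinct channel availabilities in $(0,1)$, the SUs running BCA all end with rank $M$. They remain separated because each places the channels of the others at the top of its ranking. This gives a finite expected number of collisions and the exact coefficients of the regret and the switching cost. We have not determined the distribution of the time of the last collision, the behavior under tied availabilities, or whether $\rho^{RAND}$ has bounded collisions when $M<N$. For the last question our proof does not apply, because Steps 2 and 3 of Lemma 5 rely on growing blocks.
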